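\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Hs}{\widetilde{H}}
\newcommand{\Ds}{\widetilde{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\renewcommand{\phi}{\varphi}

\title{On the duality of conditional R\'enyi entropies:\\
which classical entropies have dual quantum extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

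\begin{document}
\maketitle

\begin{abstract}
M\"uller-Lennert, Dupuis, Szehr, Fehr and Tomamichel showed that Arimoto's
conditional R\'enyi entropies of orders $\alpha,\beta$ with
$\frac1\alpha+\frac1\beta=2$ have quantum extensions that are dual on pure
tripartite states. We determine all pairs of classical conditional entropies
with this property. We work in finite dimensions and require the extensions to
be additive, invariant under embeddings and monotone under locally balanced
channels. The basic classical entropies $H_{t,\tau}$ are indexed by an averaging
parameter $t$ and a probability measure $\tau$ on R\'enyi orders. Two of them
have dual extensions if and only if their averaging parameters sum to zero and
their measures satisfy an explicit convex-order condition. The set of all dual
pairs is the closed convex hull of these. The existence proof is not
constructive. For Arimoto's entropies of conjugate orders in
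$(\frac12,1)\cup(1,\infty)$ the extensions are unique and equal the sandwiched
entropies. Every pair of dual extensions obeys an uncertainty relation with
quantum side information.
\end{abstract}

\section{Introduction}

On a pure state of three systems, the conditional von Neumann entropy satisfies
$H(A|B)=-H(A|C)$. This identity turns a bound on what one observer knows into a
bound on what another can know, and it underlies uncertainty relations and
security proofs. M\"uller-Lennert, Dupuis, Szehr, Fehr and
Tomamichel~\cite{mdsft}, and independently Beigi~\cite{beigi}, extended it to the
sandwiched conditional R\'enyi entropies:
\begin{equation}\label{eq:old}
 \Hs_\alpha(A|B)=-\Hs_\beta(A|C)\qquad\text{if}\quad \frac1\alpha+\frac1\beta=2 .
\end{equation}

On classical states, $\Hs_\alpha$ is Arimoto's conditional entropy~\cite{arimoto}.
Arimoto's entropies form a single curve in an infinite-dimensional family
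$H_{t,\tau}$, where $\tau$ is a probability measure on R\'enyi orders and $t$
specifies how to average over the side information. Rubboli, Haapasalo and
Tomamichel~\cite{rht} recently proved that this family generates all classical
conditional entropies. We ask how far~\eqref{eq:old} extends. Which two classical
conditional entropies are the restrictions of two quantum conditional entropies
that are dual to each other?

We answer this question for finite-dimensional systems, using the axioms for
quantum conditional entropy of Gour, Wilde, Brandsen and Geng~\cite{gwbg}.

\begin{itemize}
\item \emph{Duality:} Two conditional entropies $H_{t,\tau}$ and $H_{t',\tau'}$
have dual quantum extensions if and only if $t+t'=0$ and the measures
$\tau,\tau'$ satisfy the inequalities~\eqref{eq:compat}. For Arimoto's entropies
the criterion reads $\frac1\alpha+\frac1\beta=2$. All other dual pairs are limits
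of mixtures of these.

\item \emph{Dual orders:} Some quantum conditional entropy equals the R\'enyi
entropy $H_\alpha(A)$ when there is no side information, and equals $-H_\beta(A)$
on pure bipartite states, if and only if $\frac1\alpha+\frac1\beta\ge2$. Thus the
orders in~\eqref{eq:old} lie on the boundary of what is possible.

\item \emph{Uniqueness:} For conjugate orders in $(\frac12,1)\cup(1,\infty)$, the
sandwiched entropies are the only dual extensions of Arimoto's entropies.

\item \emph{Uncertainty:} The uncertainty relation that accompanies~\eqref{eq:old}
in~\cite{mdsft} holds for every quantum conditional entropy and its dual.
\end{itemize}

The criterion is explicit, but the extensions come from a separation argument.
In general we have no closed formula for their values on arbitrary states.

\paragraph*{Related work:}
Duality relations are known for the min- and max-entropies~\cite{krs}, for
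Petz-type entropies~\cite{tcr}, between Petz-type and sandwiched
entropies~\cite{tbh}, and for optimized $f$-entropies~\cite{wilde}. The closest
work is that of Rubboli, Goodarzi and Tomamichel~\cite{rgt}, who unify the
R\'enyi cases in an explicit three-parameter family that is closed under duality.
Goodarzi, Bao and Tomamichel~\cite{gbt} found the exact data-processing region of
that family and showed that it contains no further duality relations. In that
family $\tau$ is always a point mass, and two dual orders lie on opposite sides
of~$1$. Our result covers general measures, as well as two orders that both lie
below~$1$. Its converse applies to all quantum conditional entropies, whatever
their form.

The dual of an axiomatic conditional entropy is defined in~\cite{bgwg}. Our
extension step uses Fritz's Vergleichsstellensatz~\cite{fritz} and the
integral-representation argument of~\cite{mpst,haapasalo}, which~\cite{rht}
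applies in the classical case. The main new step is an analysis of conversions
between states that combine local noise with pure entanglement
(Sections~\ref{sec:nec} and~\ref{sec:split}).

\paragraph*{Outline:}
Section~\ref{sec:axioms} recalls the classical and quantum axioms.
Section~\ref{sec:overview} states the results, and Section~\ref{sec:proofs}
proves them.

\section{An Axiomatic Approach to Conditional Entropies}\label{sec:axioms}

All alphabets and dimensions are finite, and logarithms are natural.

\subsection{Classical Conditional Entropies}

Let $H_\alpha(p)=\frac1{1-\alpha}\log\sum_xp_x^\alpha$, extended by continuity to
$\alpha\in\{0,1,\infty\}$. For a Borel probability measure $\tau$ on $[0,\infty]$
put $H_\tau(p)=\int H_\alpha(p)\dd\tau(\alpha)$. On density operators these
functions are evaluated on the spectrum.

For a random variable $L$ with finitely many real values, let
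\[
 \MM_t[L]=\frac1t\log\mathbb{E}\,e^{tL},\qquad t\in[-\infty,\infty].
\]
At $t=-\infty,0,\infty$ this means the minimum, the mean and the maximum of the
values taken with positive probability. The mean $\MM_t$ is monotone in $L$ and
additive on independent sums. It satisfies $\MM_t[\MM_t[L|Y]]=\MM_t[L]$ and
$\MM_t[-L]=-\MM_{-t}[L]$. For fixed probabilities it is jointly continuous in $t$
and the values of $L$. It is strictly increasing in $t$ unless $L$ is constant.

\begin{defi}
For a joint distribution with conditional distributions $p_y=P_{X|Y=y}$, let
\[
 H_{t,\tau}(X|Y)=\MM_t[H_\tau(p_Y)] .
\]
The pair $(t,\tau)$ is \emph{admissible} if, for every finite ensemble
$\{w_y,p_y\}$ of distributions,
\begin{equation}\label{eq:adm}
 \MM_t[H_\tau(p_Y)]\le H_\tau\Big(\sum_yw_yp_y\Big).
\end{equation}
\end{defi}

Admissibility says exactly that processing $Y$ cannot decrease $H_{t,\tau}$. It
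implies~\eqref{eq:adm} for ensembles of density operators too, because dephasing
each $p_y$ in an eigenbasis of the average cannot decrease $H_\tau(p_y)$.
Arimoto's entropy of order $\alpha$ is the case $t=\frac{1-\alpha}\alpha$,
$\tau=\delta_\alpha$.

A \emph{classical conditional entropy} is a function of joint distributions that
is additive, invariant under embeddings and $Y$-dependent permutations of $X$,
non-decreasing under processing of $Y$, and equal to $\log2$ on a fair coin. Every
such function is a mixture of admissible $H_{t,\tau}$ and their
limits~\cite[Thm.~VII.1]{rht}. Our proofs need only the unconditional
case~\cite[Prop.~II.4]{rht}, which goes back to~\cite{mpst}. It says that a
function of probability vectors equals some $H_\tau$ if it is additive, invariant
under relabeling and embedding, non-decreasing under doubly stochastic maps, and
equal to $\log2$ on a fair coin.

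\subsection{Quantum Conditional Entropies}

A channel $\cN$ from $AB$ to $AB'$ is \emph{locally balanced}~\cite{gwbg} if there
is a channel $\cN_B$ from $B$ to $B'$ such that
\[
 \tr_A\circ\,\cN=\cN_B\circ\tr_A\qquad\text{and}\qquad
 \cN(I_A\otimes X)=I_A\otimes\cN_B(X)\quad\text{for all }X .
\]
Such a channel leaks nothing from $A$ to $B'$ and preserves complete ignorance
about $A$. Examples are all channels on $B$ and all unital channels on $A$. We
write $u_d$ for the fully mixed state of a $d$-dimensional $A$ with trivial $B$,
and $\mathbf 1=u_1$.

\begin{defi}[\cite{gwbg}]
A \emph{quantum conditional entropy} is a real function
$\HH(\rho)=\HH(A|B)_\rho$ of bipartite states with the following properties.
\begin{enumerate}
\item[(I)] \textbf{Invariance:} $\HH$ is unchanged by isometric embeddings of $A$.
\item[(II)] \textbf{Data processing:} $\HH(\rho)\le\HH(\cN(\rho))$ for every
locally balanced $\cN$.
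\item[(III)] \textbf{Additivity:} $\HH(\rho\otimes\sigma)=\HH(\rho)+\HH(\sigma)$.
\item[(IV)] \textbf{Normalization:} $\HH(u_2)=\log2$.
\end{enumerate}
It \emph{extends} a classical conditional entropy if the two agree on classical
states.
\end{defi}

The basic example is the sandwiched entropy of~\cite{mdsft}. For
$\alpha\in(\frac12,1)\cup(1,\infty)$ and $t=\frac{1-\alpha}{\alpha}$ it is
\begin{equation}\label{eq:sand}
 \Hs_\alpha(\rho)=\sup_{\sigma_B}-\Ds_\alpha(\rho\|I_A\otimes\sigma_B)
 =\sup_{\sigma_B}\frac1t\log\big\|\sigma_B^{t/2}\rho\,\sigma_B^{t/2}\big\|_\alpha ,
\end{equation}
where $\sigma_B$ ranges over invertible states and
$\|Z\|_\alpha=(\tr Z^\alpha)^{1/\alpha}$. It satisfies~(II) because channels cannot
increase $\Ds_\alpha$ for $\alpha\ge\frac12$~\cite{fl}. It is superadditive by
definition, and hence additive by~\eqref{eq:old}.

The \emph{complement} $\rho^c$ of $\rho_{AB}$ is the $AC$ marginal of a
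purification on $ABC$. The \emph{dual} of $\HH$ is
\[
 \HH^*(\rho)=-\HH(\rho^c).
\]
By~(II) it does not depend on the purification. It is the only function with
$\HH(A|B)=-\HH^*(A|C)$ on all pure states.

\begin{prop}\label{pr:dual}
The dual of a quantum conditional entropy is a quantum conditional entropy.
\end{prop}

Given states $\rho_y$ on $AB_y$ and probabilities $w_y$, their \emph{flagged sum}
is the state $\bigoplus_yw_y\rho_y$ on $A\otimes\bigoplus_yB_y$. Here the label $y$
is part of the side information. We say that $\HH$ has \emph{type} $t$ if, for all
flagged sums,
\begin{equation}\label{eq:type}
 \HH\Big(\bigoplus_yw_y\rho_y\Big)=\MM_t[\HH(\rho_Y)] .
\end{equation}
The rule for classical conditioning in~\cite{mdsft} says that $\Hs_\alpha$ has type
$\frac{1-\alpha}\alpha$. Complementation commutes with flagged sums, so $\HH^*$ has
type $-t$ whenever $\HH$ has type $t$.

\section{Overview of Results}\label{sec:overview}

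\subsection{Duality Relation}

For $\alpha\in[0,\infty]$ let
\[
 \nu(\alpha)=\max\Big\{1,\frac{\alpha}{|1-\alpha|}\Big\},\qquad
 \nu(1)=\infty,\quad\nu(\infty)=1 ,
\]
and write $x_+=\max\{x,0\}$.

\begin{defi}
Probability measures $\tau,\tau'$ on $[0,\infty]$ are \emph{compatible} if, for
every real $k\ge1$,
\begin{equation}\label{eq:compat}
 \int_{[0,1)}(k-\nu)_+\dd\tau\ge\int_{(1,\infty]}(k-\nu)_+\dd\tau'
 \quad\text{and}\quad
 \int_{[0,1)}(k-\nu)_+\dd\tau'\ge\int_{(1,\infty]}(k-\nu)_+\dd\tau .
\end{equation}
\end{defi}

Any two measures on $[0,1]$ are compatible. If $\beta>1$, then $\delta_\alpha$ and
$\delta_\beta$ are compatible exactly when $\alpha<1$ and $\nu(\alpha)\le\nu(\beta)$.
Hence, for all $\alpha,\beta\in[0,\infty]$,
\begin{equation}\label{eq:points}
 \delta_\alpha\text{ and }\delta_\beta\text{ are compatible}
 \iff\frac1\alpha+\frac1\beta\ge2 .
\end{equation}
Our main result is the following.

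\begin{thm}[Duality]\label{thm:main}
Let $(t,\tau)$ and $(t',\tau')$ be admissible. The following are equivalent.
\begin{enumerate}
\item[(1)] There are quantum conditional entropies $\HH$ and $\HH'$, extending
$H_{t,\tau}$ and $H_{t',\tau'}$, such that $\HH(A|B)_\rho=-\HH'(A|C)_\rho$ for every
pure state $\rho_{ABC}$.
\item[(2)] We have $t'=-t$, and $\tau$ and $\tau'$ are compatible.
\end{enumerate}
When these hold, $\HH$ and $\HH'$ can be chosen to have types $t$ and $t'$.
\end{thm}

For Arimoto's entropies the first condition in~(2) is
$\frac{1-\alpha}\alpha+\frac{1-\beta}\beta=0$. This is the relation
in~\eqref{eq:old}, and by~\eqref{eq:points} it implies the second condition.

\begin{cor}
Every admissible $H_{t,\tau}$ has a quantum extension of type $t$. If $\tau$ is
supported on $[0,1]$, then $H_{0,\tau}$ has an extension of type $0$ that is its
own dual.
\end{cor}

\begin{proof}
The pair $(-t,\delta_0)$ is admissible, since mixing can only enlarge supports,
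and $\delta_0$ is compatible with every measure. This gives the first claim. For
the second, $(0,\tau)$ is admissible because $H_\alpha$ is concave for
$\alpha\le1$. Apply Theorem~\ref{thm:main} with $\tau'=\tau$ and take
$\frac12(\HH+\HH')$.
\end{proof}

In particular, the average $\sum_yP(y)H_\alpha(X|Y=y)$ has a self-dual quantum
extension for every $\alpha\le1$, as the Shannon conditional entropy does.

Compatibility does not follow from $t'=-t$. Consider
\[
 \log\sum_y|\supp P(\cdot,y)|^{1/2}\,\|P(\cdot,y)\|_{2/3},
\]
which is $H_{1,\tau}$ with $\tau=\frac12\delta_0+\frac12\delta_{2/3}$. It is
admissible because $\|\cdot\|_{2/3}$ is concave and mixing enlarges supports. By
H\"older's inequality it dominates Arimoto's entropy of order $\frac12$, so it
inherits that entropy's uncertainty relations with the min-entropy
$H_{-1,\delta_\infty}$. Yet it cannot be dual to the min-entropy, since at $k=2$
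the first inequality in~\eqref{eq:compat} would read $\frac12\ge1$.

\subsection{Dual Orders and General Dual Pairs}

If only the unconditional entropies are prescribed, compatibility is the only
constraint. We write $\phi_q$ for a pure state on $AB$ whose marginal on $A$ is $q$.

\begin{thm}[Dual Orders]\label{thm:orders}
Let $\tau,\tau'$ be probability measures on $[0,\infty]$. There is a quantum
conditional entropy with $\HH(p)=H_\tau(p)$ for all states $p$ with trivial $B$,
and $\HH(\phi_q)=-H_{\tau'}(q)$ for all $q$, if and only if $\tau$ and $\tau'$ are
compatible. For single orders $\alpha,\beta$ the condition is
$\frac1\alpha+\frac1\beta\ge2$.
\end{thm}

Call two classical conditional entropies a \emph{dual pair} if they are extended
by $\HH$ and $\HH^*$ for some quantum conditional entropy $\HH$.

\begin{thm}[All Dual Pairs]\label{thm:all}
The set of dual pairs is the closed convex hull, under pointwise convergence, of
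the pairs $(H_{t,\tau},H_{-t,\tau'})$ for which $(t,\tau)$ and $(-t,\tau')$ are
admissible and $\tau,\tau'$ are compatible.
\end{thm}

\subsection{Uniqueness for Arimoto's Entropies}

In the setting of~\cite{mdsft}, the extensions in Theorem~\ref{thm:main} are
necessarily the sandwiched entropies. The proof of this fact uses~\eqref{eq:old}.

\begin{thm}[Uniqueness]\label{thm:unique}
Let $\alpha,\beta\in(\frac12,1)\cup(1,\infty)$ with $\frac1\alpha+\frac1\beta=2$. If a
quantum conditional entropy $\HH$ and its dual extend Arimoto's entropies of
orders $\alpha$ and $\beta$, then $\HH=\Hs_\alpha$ and $\HH^*=\Hs_\beta$.
\end{thm}

\subsection{Uncertainty Relation}

The uncertainty relation in~\cite{mdsft} rests on the method of Coles
\emph{et al.}~\cite{ccyz}, which applies to entropies defined from a suitable
divergence. The axioms (I)--(IV) already suffice, so the relation holds for all
the extensions above.

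\begin{thm}[Uncertainty Relation]\label{thm:unc}
Let $\HH$ be a quantum conditional entropy and $\rho_{ABC}$ a state. Let $X$ and $Z$
be the outcomes of positive operator-valued measures $\{M_x\}$ and $\{N_z\}$ on
$A$. Then
\[
 \HH(X|B)+\HH^*(Z|C)\ge\log\frac1c,\qquad
 c=\max_{x,z}\big\|\sqrt{M_x}\sqrt{N_z}\big\|^2 .
\]
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We first describe locally balanced conversions in a form that is symmetric under
complementation. For an operator $U=\sum_{k,r}U_{kr}\otimes\ket k\bra r$ from $AR$
to $A'K$, let $U^\Gamma=\sum_{k,r}U_{kr}\otimes\ket r\bra k$ be its partial
transpose, and put $\cU(Z)=\tr_K[UZU^\dagger]$. Then
$(U^\dagger)^\Gamma=(U^\Gamma)^\dagger$ and
\begin{equation}\label{eq:choi}
 U^\Gamma(U^\Gamma)^\dagger
 =\sum_{r,r'}\cU(I_A\otimes\ket r\bra{r'})\otimes\ket r\bra{r'} .
\end{equation}
The right side is the Choi matrix of $X\mapsto\cU(I_A\otimes X)$.

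\begin{defi}
For states $\rho_{AB}$ and $\rho'_{A'B'}$ write $\rho\preceq\rho'$ if there are an
isometry $V:B\to B'R$ and an operator $U:AR\to A'K$ with
\[
 \|U\|\le1,\qquad\|U^\Gamma\|\le1,\qquad
 \tr_K[UV\rho V^\dagger U^\dagger]=\rho' .
\]
Write $\rho\simeq\rho'$ if also $\rho'\preceq\rho$.
\end{defi}

\begin{lem}\label{lem:order}
\begin{enumerate}
\item[(a)] The relation $\preceq$ is a preorder and is preserved by tensor products
and flagged sums.
\item[(b)] We have $\rho\preceq\rho'$ if and only if, after $A$ and $A'$ are embedded
in some common space, a locally balanced channel maps $\rho$ to $\rho'$.
\item[(c)] If $\rho\preceq\rho'$, then $\rho'^c\preceq\rho^c$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Reflexivity is clear. To compose two conversions take $V=V_2V_1$ and
$U=U_2U_1$. The two steps use different registers $R_i,K_i$, so
$U^\Gamma=U_2^\Gamma U_1^\Gamma$. For tensor products and flagged sums, take tensor
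products and direct sums of the $V$'s and of the $U$'s. In the second case
$R=\bigoplus_yR_y$, $K=\bigoplus_yK_y$ and $U^\Gamma=\bigoplus_yU_y^\Gamma$.

(b) Let $\cN$ be locally balanced, and let $V$ be a minimal Stinespring isometry
of $\cN_B$. As in~\cite{esw}, a Stinespring isometry of $\cN$ also dilates
$\cN_B\circ\tr_A$, whose minimal dilation is $I_A\otimes V$. It therefore equals
$UV$ for an isometry $U:AR\to AK$. The condition
$\cN(I\otimes X)=I\otimes\cN_B(X)$ shows that $\cU(I\otimes Y)=\tr[Y]\,I$ for all
$Y=\bra{b'}V\ket b\bra cV^\dagger\ket{c'}$, where $b,c\in B$ and $b',c'\in B'$. By
minimality these $Y$ span the operators on $R$, so $\|U^\Gamma\|=1$
by~\eqref{eq:choi}. Embeddings $J,J'$ of $A,A'$ replace $U$ by $J'^\dagger UJ$,
which increases neither norm.

Conversely, let $V$ and $U$ be given. For an operator $Z$ on $(A\oplus A')R$, let
$Z_0$ be its $AR$ block, and let $X$ be the partial trace over $A'$ of its $A'R$
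block. Define an operator on $A'\oplus A$ by
\[
 \mathcal M(Z)=\Big(\cU(Z_0)+\frac{\tr[X]\,I_{A'}-\cU(I_A\otimes X)}{|A'|}\Big)
 \oplus\Big(\tr Z_0-\tr\cU(Z_0)+\frac{\tr\cU(I_A\otimes X)}{|A'|}\Big)\frac{I_A}{|A|}.
\]
The two norm bounds and~\eqref{eq:choi} make $\mathcal M$ completely positive. By
inspection it preserves the trace and satisfies $\mathcal M(I\otimes Y)=\tr[Y]\,I$.
Hence $V$ followed by $\mathcal M$ is locally balanced. It maps $\rho$ to
$\rho'\oplus0$, because the first block already has trace one.

(c) Let the vector $\psi\in ABC$ purify $\rho$. Then $\psi'=UV\psi$ purifies $\rho'$,
with purifying system $CK$. The contraction $U$ preserves the norm of $V\psi$, so
$U^\dagger\psi'=V\psi$. Applying $U^\dagger:A'K\to AR$ to $\rho'^c$ and tracing out
$R$ therefore gives $\rho^c$. Both $U^\dagger$ and $(U^\dagger)^\Gamma$ are
contractions.
\end{proof}

By~(b), axioms (I) and (II) together are equivalent to monotonicity under
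$\preceq$. The next lemma supplies the concrete conversions that we need.

\begin{lem}\label{lem:meas}
Let $\rho$ be a state on $AB$ with $B=B'R$. Let $E_x\ge0$ be operators on $AR$ with
$\sum_xE_x\le I$ and $\sum_x\tr[E_x\rho]=1$, and suppose $\tr_AE_x\le n_xI_R$ for
positive integers $n_x$. Then
\[
 \rho\preceq\sum_xu_{n_x}\otimes\tr_{AR}[E_x\rho],
\]
where the $u_{n_x}$ are supported on mutually orthogonal subspaces of $A'$.
\end{lem}

\begin{proof}
Let $U$ be a Stinespring operator of $\cU(Z)=\sum_x\tr[E_xZ]\,u_{n_x}$. This map
does not increase the trace, so $\|U\|\le1$. The matrix~\eqref{eq:choi} equals
$\sum_xu_{n_x}\otimes(\tr_AE_x)^{T}\le I$.
\end{proof}

Let $\Phi_d=u_d^c$ be the maximally entangled state of rank $d$. Apply
Lemma~\ref{lem:meas} with $R=B$ and a single effect, first $I$ and then
$I\otimes\Phi_d$. This gives $\rho_{AB}\preceq u_d$ for $d\ge|A|$, and
$u_d\otimes\Phi_d\preceq\mathbf1$. Together with Lemma~\ref{lem:order}(c), we obtain
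\begin{equation}\label{eq:sandwich}
 \Phi_d\preceq\rho_{AB}\preceq u_d\quad(d\ge|A|),\qquad
 u_d\otimes\Phi_d\simeq\mathbf1 .
\end{equation}
For any quantum conditional entropy, comparing powers of $d$ with powers of $2$
gives $\HH(u_d)=\log d$. Hence $\HH(\Phi_d)=-\log d$ and $|\HH(\rho)|\le\log|A|$.

\begin{proof}[Proof of Proposition~\ref{pr:dual}]
The dual is monotone under $\preceq$ by Lemma~\ref{lem:order}(c). It is additive
because $(\rho\otimes\sigma)^c\simeq\rho^c\otimes\sigma^c$. Finally,
$\HH^*(u_2)=-\HH(\Phi_2)=\log2$.
\end{proof}

\subsection{Necessity of the Conditions}\label{sec:nec}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:orders}]
Fix $k\ge1$. For an integer $n\ge2$ put $D=\lceil n^k\rceil$ and
$\varepsilon=1/n$. Let $A=A_1A_2$. On $A_1$ take the state
\[
 p=(1-\varepsilon)\frac{\Pi_1}{D}+\varepsilon\frac{\Pi_2}{nD},
\]
where $\Pi_1,\Pi_2$ are mutually orthogonal projectors of ranks $D$ and $nD$. On
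$A_2B$ take the pure state
$\ket{\phi_q}=\sqrt{1-\varepsilon}\,\ket{\Phi_D}+\sqrt\varepsilon\,\ket{00}$, with
$\ket0$ orthogonal to the local supports of $\Phi_D$. Since $D\ge n$, we have
$\|q\|=1/n$.

Consider the mutually orthogonal projectors
\[
 E_1=\Pi_1\otimes\Phi_D,\qquad E_2=\Pi_1\otimes\ket{00}\bra{00},\qquad
 E_3=\Pi_2\otimes\phi_q .
\]
Their probabilities in $p\otimes\phi_q$ are $(1-\varepsilon)^2$,
$\varepsilon(1-\varepsilon)$ and $\varepsilon$, which sum to one. Their partial
traces over $A$ have norms $1$, $D$ and $D$. By Lemma~\ref{lem:meas},
$p\otimes\phi_q\preceq p'$, where $p'$ spreads the three probabilities uniformly
over $1$, $D$ and $D$ points. Therefore
\begin{equation}\label{eq:test}
 H_\tau(p)-H_\tau(p')\le H_{\tau'}(q).
\end{equation}
Let $n\to\infty$. Keeping the dominant term of each power sum, and treating the
orders $1$ and $\infty$ directly, we find the following limits. Here
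$s=\frac\alpha{1-\alpha}$.
\[
\begin{array}{l|ccc}
 & H_\alpha(p)/\log n & H_\alpha(p')/\log n & H_\alpha(q)/\log n\\ \hline
 \alpha<1 & \max\{k,\,k+1-s\} & \max\{0,\,k-s\} & k\\
 \alpha\ge1 & k & 0 & \min\{k,\nu(\alpha)\}
\end{array}
\]
For $\alpha<1$ the first two entries differ by
$\min\{k,\max\{1,s\}\}=k-(k-\nu(\alpha))_+$. All the ratios are bounded uniformly
in $\alpha$ and $n$. Dividing~\eqref{eq:test} by $\log n$ and using dominated
convergence gives
\[
 k-\int_{[0,1)}(k-\nu)_+\dd\tau\le k-\int_{(1,\infty]}(k-\nu)_+\dd\tau' .
\]
This is the first inequality in~\eqref{eq:compat}. The second follows by applying
the same argument to $\HH^*$.
\end{proof}

\begin{proof}[Proof of $(1)\Rightarrow(2)$ in Theorem~\ref{thm:main}]
We have $\HH'=\HH^*$, so compatibility follows from the previous proof. To relate
$t$ and $t'$ we use the fact that erasure is dual to erasure
(compare~\cite{renes}). Let
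\[
 \omega=\tfrac12u_2\oplus\tfrac12\mathbf1
\]
be a flagged sum. By~\eqref{eq:sandwich} and Lemma~\ref{lem:order}(a),
\[
 \omega^c\otimes u_2\simeq\tfrac12(\Phi_2\otimes u_2)\oplus\tfrac12u_2\simeq\omega .
\]
Thus $\HH(\omega)=\log2-\HH'(\omega)$. If $L$ is uniform on $\{0,\log2\}$, this says
$\MM_t[L]=\log2-\MM_{t'}[L]=\MM_{-t'}[L]$. Hence $t=-t'$.
\end{proof}

\subsection{Data Processing on Split States}\label{sec:split}

A state is \emph{split} if it is equivalent under $\simeq$ to a flagged sum
$\bigoplus_yw_y\,p_y\otimes\phi_{q_y}$. Here $A=A_1A_2$, the state $p_y$ lives on
$A_1$, and $\phi_{q_y}$ lives on $A_2B_y$. Split states are closed under tensor
products and flagged sums, and they include all classical states and their
complements. On a split state, an extension of type $t$ as in
Theorem~\ref{thm:main} must take the value
\begin{equation}\label{eq:F}
 F\Big(\bigoplus_yw_y\,p_y\otimes\phi_{q_y}\Big)
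 =\MM_t\big[H_\tau(p_Y)-H_{\tau'}(q_Y)\big].
\end{equation}
We show that $F$ is monotone. The first step is to reduce a conversion between
split states to channels that act forwards on the noise and backwards on the
entanglement.

\begin{lem}\label{lem:structure}
Suppose that
$\bigoplus_yw_y\,p_y\otimes\phi_{q_y}\preceq\bigoplus_zw'_z\,p'_z\otimes\phi_{q'_z}$,
with all weights positive. Then there are a joint distribution $w(y,z)$ with
marginals $w_y,w'_z$ and, whenever $w(y,z)>0$, channels $T_{yz}$ on $\supp p_y$ and
$S_{yz}$ on $\supp q'_z$ such that
\begin{equation}\label{eq:mix}
 p'_z=\sum_yw(y|z)\,T_{yz}(p_y),\qquad q_y=\sum_zw(z|y)\,S_{yz}(q'_z).
\end{equation}
Moreover, each pair $(T,S)=(T_{yz},S_{yz})$ satisfies
\begin{equation}\label{eq:pair}
 p\otimes\phi_{S(q)}\preceq T(p)\otimes\phi_q
 \quad\text{for all input states $p$ of $T$ and $q$ of $S$.}
\end{equation}
\end{lem}

\begin{proof}
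We use $\phi_q$ also for the state vector. Let $V,U$ realize the conversion, and
let $V_{zy}:B_y\to B'_zR$ be the blocks of $V$. Put
$w(z|y)=\|V_{zy}\phi_{q_y}\|^2$. When this is positive, let
$\chi_{yz}\in A_2B'_zR$ be the normalization of $V_{zy}\phi_{q_y}$. The block $z$ of
the output is
\begin{equation}\label{eq:block}
 w'_z\,p'_z\otimes\phi_{q'_z}
 =\sum_yw(y,z)\tr_K\big[U(p_y\otimes\ket{\chi_{yz}}\bra{\chi_{yz}})U^\dagger\big].
\end{equation}

Fix $y,z$ with $w(y,z)>0$, and write $\chi=\chi_{yz}$ and $\phi'=\phi_{q'_z}$. The
total output trace is one, so the contraction $U$ preserves the norm of
$x\otimes\chi$ for every $x\in\supp p_y$. Equivalently,
$U^\dagger U(x\otimes\chi)=x\otimes\chi$. Each summand in~\eqref{eq:block} is
positive, so its support lies in $A'_1\otimes\mathbb{C}\phi'$. Consequently there
is an isometry $\hat T:\supp p_y\to A'_1K$ with
\begin{equation}\label{eq:That}
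 U(x\otimes\chi)=\hat Tx\otimes\phi' .
\end{equation}

An operator $O$ on $B'_z$ commutes with $U$. For a unit vector $x\in\supp p_y$ it
follows that
\[
 \bra\chi O\ket\chi=\bra{x\otimes\chi}U^\dagger OU\ket{x\otimes\chi}
 =\bra{\phi'}O\ket{\phi'} .
\]
So $\chi$ and $\phi'$ purify the same state on $B'_z$, and $\chi=\hat S\phi'$ for an
isometry $\hat S:\supp q'_z\to A_2R$. Insert this in~\eqref{eq:That} and compare
coefficients in a Schmidt basis of $\phi'$ on $B'_z$. This yields
\begin{equation}\label{eq:inter}
 U(x\otimes\hat Sv)=\hat Tx\otimes v
 \qquad\text{for all }x\in\supp p_y,\ v\in\supp q'_z .
\end{equation}

Define $T_{yz}=\tr_K[\hat T\cdot\hat T^\dagger]$ and
$S_{yz}=\tr_R[\hat S\cdot\hat S^\dagger]$. Equations~\eqref{eq:block}
and~\eqref{eq:That} give the marginal $w'_z$ and the first identity
in~\eqref{eq:mix}. The second holds because $V$ does not change the $A_2$ marginal
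of $\phi_{q_y}$. Finally, for any state $q$ on $\supp q'_z$, the vector
$\hat S\phi_q$ purifies $S_{yz}(q)$, and $R$ is part of the purifying system.
By~\eqref{eq:inter}, applying $U$ and tracing out $K$ proves~\eqref{eq:pair}.
\end{proof}

The second step is where compatibility enters.

\begin{lem}\label{lem:key}
Let the channels $T,S$ satisfy~\eqref{eq:pair}, and let $\tau,\tau'$ be compatible.
Then, for all input states $p,q$,
\[
 H_\tau(p)-H_{\tau'}(S(q))\le H_\tau(T(p))-H_{\tau'}(q).
\]
\end{lem}

\begin{proof}
Fix $p$ and $q$. Let $T_0$ be the stochastic matrix obtained by applying $T$ to an
eigenbasis of $p$ and measuring in an eigenbasis of $T(p)$. It maps the spectrum of
$p$ to that of $T(p)$. Define $S_0$ in the same way from $S$ and $q$. With $r$
ranging over probability vectors, put
\[
 a(\alpha)=\inf_r\big[H_\alpha(T_0r)-H_\alpha(r)\big],\qquad
 b(\beta)=\inf_r\big[H_\beta(S_0r)-H_\beta(r)\big].
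\]
It suffices to show that $\int a\dd\tau+\int b\dd\tau'\ge0$. The functions $a,b$ are
bounded. They are continuous on $[\frac12,\infty]$, since $H_\alpha(r)$ is jointly
continuous there.

\emph{Step 1: conjugate orders.} Let $\alpha,\beta\in(\frac12,1)\cup(1,\infty)$
satisfy $\frac1\alpha+\frac1\beta=2$. Additivity and~\eqref{eq:old} give
$\Hs_\alpha(r\otimes\phi_{r'})=H_\alpha(r)-H_\beta(r')$ for all states $r,r'$. Apply
$\Hs_\alpha$ to~\eqref{eq:pair} with arbitrary inputs that are diagonal in the
chosen bases. Dephasing the outputs of $T$ and $S$ cannot decrease their entropies.
Using continuity for the remaining orders, we get
\begin{equation}\label{eq:conj}
 a(\alpha)+b(\beta)\ge0\qquad\text{for }\alpha,\beta\in[\tfrac12,\infty]
 \text{ with }\tfrac1\alpha+\tfrac1\beta=2 .
\end{equation}
In particular $\eta:=a(1)+b(1)\ge0$.

\emph{Step 2: $a$ and $b$ are non-increasing on $[0,1]$.} Let $0<\alpha<\alpha'<1$,
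and put $\theta=\frac{\alpha'-\alpha}{1-\alpha}\in(0,1)$ and
$\gamma=\alpha'/\theta>1$. Given $r$, let $s=r^{\alpha/\alpha'}$ entrywise. With sums
restricted to the supports,
\[
 \sum s^{\alpha'}=\sum s^\gamma r^{1-\gamma}=\sum r^\alpha=:Z .
\]
We use in turn the definition of $a(\alpha')$ with homogeneity, H\"older's
inequality, and classical data processing for $\sum s^\gamma r^{1-\gamma}$:
\begin{align*}
 e^{(1-\alpha')a(\alpha')}Z\le\sum(T_0s)^{\alpha'}
 &\le\Big(\sum(T_0s)^\gamma(T_0r)^{1-\gamma}\Big)^\theta
     \Big(\sum(T_0r)^\alpha\Big)^{1-\theta}\\
 &\le Z^\theta\Big(\sum(T_0r)^\alpha\Big)^{1-\theta}.
\end{align*}
Since $1-\theta=\frac{1-\alpha'}{1-\alpha}$, this is
$a(\alpha')\le H_\alpha(T_0r)-H_\alpha(r)$. For fixed $r$ we may let $\alpha\to0$ or
$\alpha'\to1$. Taking the infimum over $r$ proves the claim for $a$, and the proof
for $b$ is the same.

\emph{Step 3: convexity above order $1$.} For $\beta\in(1,\infty]$ let
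$v=\nu(\beta)$, so that $\frac1v=1-\frac1\beta$. The $\ell_\beta$ operator norm of a
nonnegative matrix is attained on a nonnegative vector. Hence
\[
 -b(\beta)=v\,\ell(1/v),\qquad\text{where}\quad
 \ell\big(1-\tfrac1\beta\big)=\log\|S_0\|_{\beta\to\beta}.
\]
By the Riesz--Thorin theorem $\ell$ is convex on $[0,1]$, and $\ell(0)=0$. So
$v\,\ell(1/v)$ is convex and non-increasing in $v$. We can therefore write, for
orders above~$1$,
\begin{equation}\label{eq:above}
 b(\beta)=b(1)-g(\nu(\beta)),\qquad a(\alpha)=a(1)-f(\nu(\alpha)),
\end{equation}
where $f,g$ are continuous, convex, non-increasing functions on $[1,\infty)$ that
tend to $0$. Set $f(\infty)=g(\infty)=0$.

\emph{Step 4: integration.} Conjugate orders have the same value of $\nu$.
So~\eqref{eq:conj} gives $a(\alpha)\ge a(1)+g(\nu(\alpha))-\eta$ for
$\alpha\in[\frac12,1]$. By Step~2 this extends to $\alpha<\frac12$, where $\nu=1$.
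Step~2 also gives $a(\alpha)\ge a(1)$. Hence, for orders in $[0,1]$,
\begin{equation}\label{eq:below}
 a(\alpha)\ge a(1)+\big(g(\nu(\alpha))-\eta\big)_+,\qquad
 b(\beta)\ge b(1)+\big(f(\nu(\beta))-\eta\big)_+ .
\end{equation}
The function $(g-\eta)_+$ is continuous, convex and non-increasing, and it tends
to $0$. It therefore has the form $v\mapsto\int(k-v)_+\dd m(k)$ for a positive
measure $m$ on $(1,\infty)$, namely its second derivative.
Integrating~\eqref{eq:compat} against $m$ gives
\[
 \int_{[0,1)}(g\circ\nu-\eta)_+\dd\tau
 \ge\int_{(1,\infty]}(g\circ\nu-\eta)_+\dd\tau'
 \ge\int_{(1,\infty]}g\circ\nu\dd\tau'-\eta\,\tau'((1,\infty]).
\]
The same holds for $f$ with $\tau$ and $\tau'$ exchanged. Combining these two
inequalities with~\eqref{eq:above} and~\eqref{eq:below}, we obtain
\[
 \int a\dd\tau+\int b\dd\tau'
 \ge\eta\,\big(1-\tau((1,\infty])-\tau'((1,\infty])\big).
\]
Dividing~\eqref{eq:compat} by $k$ and letting $k\to\infty$ shows that
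$\tau'((1,\infty])\le\tau([0,1))$. So the right side is nonnegative.
\end{proof}

\begin{prop}\label{pr:split}
Let $\tau,\tau'$ be compatible.
\begin{enumerate}
\item[(a)] The function $p\otimes\phi_q\mapsto H_\tau(p)-H_{\tau'}(q)$ is well
defined, additive and monotone under $\preceq$.
\item[(b)] If $(t,\tau)$ and $(-t,\tau')$ are admissible, the same holds for the
function $F$ in~\eqref{eq:F} on all split states.
\end{enumerate}
\end{prop}

\begin{proof}
For (b), let $\rho\preceq\rho'$ be split, and let $(Y,Z)$ have the distribution from
Lemma~\ref{lem:structure}. Admissibility of $(-t,\tau')$ and~\eqref{eq:mix} give
\[
 -H_{\tau'}(q_y)\le\MM_t\big[-H_{\tau'}(S_{yZ}(q'_Z))\,\big|\,Y=y\big].
\]
We apply this, then Lemma~\ref{lem:key}, and then admissibility of $(t,\tau)$
conditionally on $Z$:
\begin{align*}
 F(\rho)&\le\MM_t\big[H_\tau(p_Y)-H_{\tau'}(S_{YZ}(q'_Z))\big]\\
 &\le\MM_t\big[H_\tau(T_{YZ}(p_Y))-H_{\tau'}(q'_Z)\big]\\
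 &\le\MM_t\big[H_\tau(p'_Z)-H_{\tau'}(q'_Z)\big]=F(\rho').
\end{align*}
Applied in both directions, this also shows that $F$ does not depend on the
representation of a split state. Additivity follows from that of $H_\alpha$ and
$\MM_t$. In (a) the variables $Y$ and $Z$ are constant, so admissibility is not
needed.
\end{proof}

\subsection{Extension to All States}

We use the following case of Fritz's theorem~\cite[Thm.~8.6]{fritz}, in the form
stated in~\cite[Thm.~8]{ffht}. An element $u\ge1$ of a preordered semiring is
\emph{power universal} if for all nonzero $x\le y$ there is a $k$ with $y\le xu^k$.
A monotone homomorphism $h$ is \emph{degenerate} if $x\le y$ always implies
$h(x)=h(y)$.

\begin{thm}[Fritz]\label{thm:fritz}
Let $\mathfrak S$ be a commutative preordered semiring without zero divisors, in
which $x+y=0$ implies $x=y=0$, and $0\le x\le0$ implies $x=0$. Let $u$ be power
universal. Let $\|\cdot\|:\mathfrak S\to[0,\infty)$ be a surjective homomorphism
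with trivial kernel, such that $\|x\|=\|y\|$ exactly when $x$ and $y$ are joined by
a zigzag of inequalities. Suppose that $x,y\ne0$, that $\|x\|=\|y\|$, that $y$ is
power universal, and that:
\begin{enumerate}
\item[(i)] $h(x)<h(y)$, in the order of the target, for every nondegenerate
monotone homomorphism $h$ with trivial kernel into $([0,\infty),+,\cdot)$ or
$([0,\infty),\max,\cdot)$, with the usual or the reversed order;
\item[(ii)] $\Delta(x)<\Delta(y)$ for every monotone additive
$\Delta:\mathfrak S\to\mathbb R$ with $\Delta(ab)=\Delta(a)\|b\|+\|a\|\Delta(b)$ and
$\Delta(u)=1$.
\end{enumerate}
Then $x^n\le y^n$ for all sufficiently large $n$.
\end{thm}

Let $\cT$ be the set of quantum conditional entropies $\GG$ that have a type
$t(\GG)\in[-\infty,\infty]$, with the topology of pointwise convergence. The type is
a continuous function of $\GG(\omega)$, where
$\omega=\frac12u_2\oplus\frac12\mathbf1$. So the conditions defining $\cT$ are
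closed. Since $|\GG(\rho)|\le\log|A|$, the space $\cT$ is compact.

\begin{prop}\label{pr:rep}
Let $\cS$ be a set of states that contains $u_2$ and is closed under tensor
products. Let $F:\cS\to\mathbb R$ be additive and monotone under $\preceq$, with
$F(u_2)=\log2$. Then there is a Radon probability measure $\pi$ on $\cT$ such that
\[
 F(\rho)=\int_{\cT}\GG(\rho)\dd\pi(\GG)\qquad\text{for all }\rho\in\cS .
\]
In particular, the quantum conditional entropy $\int\GG\dd\pi$ extends $F$.
\end{prop}

\begin{proof}
Let $\mathfrak S$ consist of $0$ and the expressions $w\rho$, where $w>0$ and $\rho$
is a $\simeq$-class of arbitrary states. Addition is the flagged sum and
multiplication is the tensor product. Put $\|w\rho\|=w$, and let $w\rho\le w'\rho'$
mean that $w=w'$ and $\rho\preceq\rho'$. By Lemma~\ref{lem:order}(a) this is a
preordered semiring. Let $u=u_2$. By~\eqref{eq:sandwich}, every state satisfies
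\begin{equation}\label{eq:power}
 \rho\le u^k\quad\text{and}\quad\mathbf1\le\rho u^k\qquad\text{for large }k .
\end{equation}
Thus any two states have a common upper bound, and every state $y\ge u$ is power
universal. The structural assumptions of Theorem~\ref{thm:fritz} follow.

We claim that each map in (i) or (ii) comes from an element of $\cT$. Note that
$w\mathbf1+w'\mathbf1=(w+w')\mathbf1$. Let $h$ be as in~(i). If the target has the
ordinary sum, then $w\mapsto h(w\mathbf1)$ is additive and nonnegative, so
$h(w\mathbf1)=w$. If the sum is the maximum, this function is non-decreasing and
multiplicative, and it equals $1$ at $w=2$. So $h(w\mathbf1)=1$. In both cases
$h(u)\ne1$, since otherwise~\eqref{eq:power} would force $h=1$ on all states and
$h$ would be degenerate. Hence
\[
 \GG(\rho)=\frac{\log h(\rho)}{\log h(u)}\,\log2
\]
is a quantum conditional entropy. Its type is $\log h(u)/\log2$ in the first case,
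and $\pm\infty$, with the sign of $\log h(u)$, in the second. For states $x,y$, the
inequality in~(i) is equivalent to $\GG(x)<\GG(y)$.

For $\Delta$ as in~(ii), we have $\Delta(w\rho)=\Delta(w\mathbf1)+w\Delta(\rho)$, and
$\sum_y\Delta(w_y\mathbf1)=\Delta(\mathbf1)=0$ for any probabilities $w_y$. So
$\GG=(\log2)\Delta$ is a quantum conditional entropy of type $0$. This proves the
claim.

The rest of the argument follows~\cite{mpst,haapasalo}. For $\rho\in\cS$ define
$\hat\rho\in C(\cT)$ by $\hat\rho(\GG)=\GG(\rho)$. Suppose that
$\hat\rho\le\hat\sigma$. Given $m\ge1$, choose $j$ with $\sigma^mu^j\ge\mathbf1$.
Theorem~\ref{thm:fritz} applies to $x=\rho^mu^j$ and $y=\sigma^mu^{j+1}$, and yields
$mF(\rho)\le mF(\sigma)+\log2$. Letting $m\to\infty$ gives $F(\rho)\le F(\sigma)$.

It follows that $(\hat\rho-\hat\sigma)/n\mapsto(F(\rho)-F(\sigma))/n$ is a
well-defined, order-preserving, $\mathbb Q$-linear functional on a rational
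subspace of $C(\cT)$. It maps the constant function $\log2$ to $\log2$, so it is
bounded by the supremum norm. Extend it by continuity to the closure, which is a
real subspace, and then by the Hahn--Banach theorem to $C(\cT)$. The extension has
norm one and takes the value one on the constant function $1$. By the Riesz
theorem it is integration against a Radon probability measure.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:orders}]
Apply Proposition~\ref{pr:rep} to the function in Proposition~\ref{pr:split}(a).
\end{proof}

\begin{proof}[Proof of $(2)\Rightarrow(1)$ in Theorem~\ref{thm:main}]
By symmetry we may assume $t\ge0$. Let $F$ be given by~\eqref{eq:F}. By
Propositions~\ref{pr:split}(b) and~\ref{pr:rep}, we have $F=\int\GG\dd\pi$ on split
states.

Any quantum conditional entropy $\HH$ that agrees with $F$ on split states, for
instance $\int\GG\dd\pi$, satisfies~(1) with $\HH'=\HH^*$. Indeed, a classical state
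is a flagged sum $\rho=\bigoplus_yw_yp_y$, and its complement is
$\bigoplus_yw_y\phi_{p_y}$. Hence
\[
 \HH(\rho)=\MM_t[H_\tau(p_Y)],\qquad
 \HH^*(\rho)=-\MM_t[-H_{\tau'}(p_Y)]=\MM_{-t}[H_{\tau'}(p_Y)] .
\]
It remains to find such an $\HH$ of type $t$.

We first show that $t(\GG)=t$ on the support of $\pi$. If $t<\infty$, fix a real
$a>t$ and consider $\omega_d=d^{-a}u_d\oplus(1-d^{-a})\mathbf1$. As $d\to\infty$, we
have $F(\omega_d)/\log d\to0$. The ratio $\GG(\omega_d)/\log d$ is nonnegative, and it
tends to $1-a/t(\GG)>0$ whenever $t(\GG)>a$. By Fatou's lemma, $t(\GG)\le a$ almost
everywhere. So $t(\GG)\le t$ almost everywhere, which is trivial if $t=\infty$. Now
$\GG(\omega)$ is strictly increasing in $t(\GG)$, and its integral $F(\omega)$ is its
value at type $t$. Thus $t(\GG)=t$ almost everywhere, and by continuity on all of
$\supp\pi$.

If $t=0$, then~\eqref{eq:type} is linear in $\HH$, and $\int\GG\dd\pi$ has type $0$.

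If $t>0$, we show that every $\GG\in\supp\pi$ agrees with $F$ on split states.
Otherwise $\GG(\rho)$ is not constant on $\supp\pi$ for some split $\rho$. After
replacing $\rho$ by a suitable $\rho^{\otimes n}\otimes u_2^{\otimes j}$, we can choose
an integer $d$ so that $\xi(\GG)=\GG(\rho)-\log d$ takes both signs on $\supp\pi$. By
continuity, each sign occurs with positive measure. Put
$\kappa(x)=\frac1t\log\frac{e^{tx}+1}2$, or $\kappa(x)=x_+$ if $t=\infty$. Evaluating
$F=\int\GG\dd\pi$ on the split state $\frac12\rho\oplus\frac12u_d$ gives
\[
 \kappa\Big(\int\xi\dd\pi\Big)=\int\kappa(\xi)\dd\pi .
\]
But Jensen's inequality for $\kappa$ is strict when $\xi$ takes both signs. This
contradiction shows that any $\GG\in\supp\pi$ can serve as $\HH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
The quantum conditional entropies form a compact convex set. By
Proposition~\ref{pr:rep}, applied to the set of all states, it is the closed convex
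hull of $\cT$. The map that sends $\HH$ to the classical restrictions of
$(\HH,\HH^*)$ is affine and continuous. So it suffices to identify the image of
$\cT$.

Let $\GG\in\cT$ have type $t$. By the result on unconditional entropies quoted in
Section~\ref{sec:axioms}, $\GG$ and $\GG^*$ restrict to some $H_\tau$ and $H_{\tau'}$
when $B$ is trivial. By~\eqref{eq:type} they extend $H_{t,\tau}$ and $H_{-t,\tau'}$.
These are admissible by~(II), and $\tau,\tau'$ are compatible by
Theorem~\ref{thm:orders}. Conversely, every such pair lies in the image of $\cT$ by
Theorem~\ref{thm:main}.
\end{proof}

\subsection{Uniqueness for Arimoto's Entropies}

The argument combines Lemma~\ref{lem:meas} with the universal-state and pinching
technique of Hayashi and Tomamichel~\cite{ht}.

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
It suffices to show that $\HH\le\Hs_\alpha$ whenever $\HH$ extends Arimoto's entropy
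of order $\alpha$. Indeed, then also $\HH^*\le\Hs_\beta$, which by~\eqref{eq:old} means
$\HH\ge\Hs_\alpha$.

Let $t=\frac{1-\alpha}\alpha$ and fix $\rho_{AB}$. By Schur--Weyl duality,
$B^{\otimes n}=\bigoplus_\lambda Q_\lambda\otimes P_\lambda$, where the symmetric group
acts irreducibly on each $P_\lambda$. The number $v$ of summands and the dimensions
$m_\lambda=\dim Q_\lambda$ are bounded by a polynomial in $n$. Let
$d_\lambda=\dim P_\lambda$, let $\Pi_\lambda$ project onto the summand $\lambda$, and put
$\rho_\lambda=\Pi_\lambda\rho^{\otimes n}\Pi_\lambda$. Measuring $\lambda$ gives
$\rho^{\otimes n}\preceq\bigoplus_\lambda\rho_\lambda$.

Let $E$ be a spectral projector of $\rho_\lambda$ for a positive eigenvalue. It is
permutation invariant, so $\tr_{A^n}E$ has the form $X\otimes I_{P_\lambda}$. Its norm
is therefore at most $\tr[E]/d_\lambda$. Let $D$ be a common multiple of the
$d_\lambda$. Adjoin $u_D$ and apply Lemma~\ref{lem:meas} in each block, with the
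effects $I_D\otimes E$ and the integers $D\tr[E]/d_\lambda$. This converts
$\rho^{\otimes n}\otimes u_D$ into a classical state with side information $\lambda$.
In that state, each positive eigenvalue of $\rho_\lambda$, counted with multiplicity,
is split into $D/d_\lambda$ equal parts. Arimoto's entropy equals
$\frac1t\log\sum_y\|P(\cdot,y)\|_\alpha$, so after cancelling $\log D$ we get
\begin{equation}\label{eq:arim}
 n\HH(\rho)\le\frac1t\log\sum_\lambda d_\lambda^{-t}\|\rho_\lambda\|_\alpha .
\end{equation}

Now take the state $\sigma=\sum_\lambda\Pi_\lambda/(vm_\lambda d_\lambda)$, and let
$Z=\sigma^{t/2}\rho^{\otimes n}\sigma^{t/2}$. Its diagonal blocks are
$Z_\lambda=(vm_\lambda d_\lambda)^{-t}\rho_\lambda$. We have
$\|Z_\lambda\|_\alpha\le\|Z\|_\alpha$, and the pinching inequality gives
$Z\le v\sum_\lambda Z_\lambda$. Hence
\[
 v^{-1}\sum_\lambda\|Z_\lambda\|_\alpha\le\|Z\|_\alpha
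 \le v^{1+1/\alpha}\sum_\lambda\|Z_\lambda\|_\alpha .
\]
So the sum in~\eqref{eq:arim} and $\|Z\|_\alpha$ agree up to factors polynomial in
$n$. By~\eqref{eq:sand} and additivity,
\[
 n\HH(\rho)\le\frac1t\log\|Z\|_\alpha+O(\log n)\le n\Hs_\alpha(\rho)+O(\log n).
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Uncertainty Relation}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
Enlarging $C$ cannot increase $\HH^*(Z|C)$, so we may assume that $\rho_{ABC}$ is
pure. As in~\cite{tr,ccyz}, consider the isometry
$W=\sum_z\ket z_Z\ket z_{Z'}\sqrt{N_z}$. Let $\sigma=W\rho_{AB}W^\dagger$, regarded as
a state of $Z$ with side information $Z'AB$. Then $\HH^*(Z|C)=-\HH(\sigma)$.

The effects $E_x=WM_xW^\dagger$ satisfy $\sum_xE_x\le I$,
$\tr_{ZZ'A}[E_x\sigma]=\tr_A[M_x\rho_{AB}]$ and
\[
 \tr_ZE_x=\sum_z\ket z\bra z_{Z'}\otimes\sqrt{N_z}M_x\sqrt{N_z}\le cI .
\]
Let $m,n$ be positive integers with $cm\le n$. Lemma~\ref{lem:meas}, with $R=Z'A$
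and the effects $I_m\otimes E_x$, gives $u_m\otimes\sigma\preceq u_n\otimes\rho_{XB}$.
Hence $\HH(\sigma)\le\HH(X|B)+\log\frac nm$. Letting $n/m$ tend to $c$ proves the
claim.
\end{proof}

\end{document}
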